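\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\BB{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bi-Lipschitz Convolutional Networks in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An upper Lipschitz bound keeps the features of similar signals close. Classification also needs a lower bound, which keeps apart signals that are far from being translates of each other. We construct a translation-invariant convolutional network that satisfies both bounds for all real signals with $n$ samples. With polylogarithmically many filters and $n(\log n)^{O(1)}$ operations, the ratio of the two bounds is $O(\log^{3/2}n)$. With $n^{1+\varepsilon}$ operations the ratio is $O_\varepsilon(\sqrt{\log n})$. For cyclic shifts this order is optimal among all invariant maps into Hilbert space, whatever their cost. The main step shows that a few random convolutions separate most of the translates of every pair of signals at once.
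\end{abstract}

\section{Introduction}

Convolutional networks are used to compute features that ignore translations, resist perturbations and retain the differences between classes. Mallat \cite{Mallat} established the first two properties for scattering networks, and Wiatowski and B\"olcskei \cite{WB} treated more general filters. Balan, Singh and Zou \cite{BSZ} gave upper Lipschitz bounds for networks that also contain $p$-norm and multiplication blocks. They noted that the lower frame bound plays no role in these estimates, and discussed its conjectured relation to discrimination. Indeed, a constant map is invariant and stable.

The third property is expressed by a lower Lipschitz bound with respect to the distance modulo translations. The ratio of the upper bound to the lower bound is called the distortion \cite{CIM}. It measures how much of the margin between two classes a feature extractor may lose.

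The known constructions for signals with $n$ samples leave a wide gap. Complete Lipschitz invariants are given in \cite{CCC}. Max filter banks \cite{CIMP} are bi-Lipschitz whenever they are injective \cite{BT}, but this takes at least $n$ filters, and their distortion bound in \cite{MQ} is roughly $n^{5/2}$. Smaller powers of $n$ are obtained for special group orders in \cite{BDMQV}. The sketch of \cite{SP} takes $O(n\log n)$ operations, but its guarantees concern nondegenerate or nearby inputs. Sketches for the Hamming distance modulo shifts are studied in \cite{AGMP}. In the other direction, no invariant map from $\ell^2(\ZZ)$ into Hilbert space has finite distortion \cite{DR}.

We show that nearly optimal cost and nearly optimal distortion can be had together, with no assumption on the input. Our network convolves with a few random filters, quantizes the responses softly, and takes the square root of their histogram. The difficulty is uniformity. Once the filters are fixed, a signal can be chosen to defeat them at many positions, so the Johnson--Lindenstrauss lemma does not apply. We prove that these positions always form a small fraction, at every scale.

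Several ingredients come from earlier work. Square-root normalization of pooled features is standard in vision \cite{PSM}, and smoothed orbits were used to embed flat tori in \cite{HR}. Our choice of scales is a form of measured descent \cite{KLMN}. The filter estimate is related to restricted isometry for random convolutions \cite{KMR}. Its proof uses a pigeonhole argument familiar from Bohr sets \cite{Bourgain}, chaining of mutual information as in \cite{AAV}, and Talagrand's inequality \cite{Tal}. We also use estimation on a net in the manner of Le Cam and Birg\'e \cite{Birge}, and the expander sketches of \cite{BGIKS}.

Section 2 describes the network and states the main theorem. Section 3 proves the estimate for the filters. Section 4 treats aggregation over positions and scales, and completes the proof. Section 5 compares the result with max filtering and with a lower bound for all feature extractors.

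\section{Histogram Network}

Let $G$ be a finite abelian group of order $n$, given as a product of cyclic groups. Examples are $\ZZ_n$ for audio and $\ZZ_a\times\ZZ_b$ for images. Signals belong to $V=\RR^G$ with the Euclidean norm, and $\tau_sf(u)=f(u-s)$. We write
\[
\dist(f,h)=\min_{s\in G}\norm{\tau_sf-h},\qquad
A_f(\rho)=\{s:\norm{\tau_sf-f}\le\rho\},\qquad N_f(\rho)=\abs{A_f(\rho)}.
\]
The sets $A_f(\rho)$ are symmetric, and $A_f(\rho)+A_f(\rho')\subset A_f(\rho+\rho')$. We use the same notation for three-channel signals in $W=V^3$. Let $\BB$ be the open ball of radius $n^4$ about the origin of $W$.

We set $k=\lceil2\log n\rceil$ and $B=\lceil k^8e^q\rceil$, and consider two settings for the integers $q$ and $m$.
\begin{itemize}
\item[(I)] $q=q_0$ is a large absolute constant, and $m=k$.
\item[(II)] For a fixed $0<\varepsilon\le1$, $q=\lfloor(\varepsilon/10)\log n\rfloor$, and $m$ is a constant with $\log(m+1)/m\le\varepsilon/8$.
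\end{itemize}
Throughout, $n$ is sufficiently large, depending on $\varepsilon$ in setting (II). The letters $c,C$ denote positive constants. They are absolute up to and including Lemma \ref{lem:decode}, and afterwards may depend on $\varepsilon$ in setting (II).

\emph{The input stage.} Let $\Pi f$ be obtained by radially clipping each coefficient of the unitary Fourier transform of $f$ to modulus at most $n^3$. Define
\[
\Lambda f=\big(n^3\cos(f/n^3),\ n^3\sin(f/n^3),\ \Pi f\big)\in\BB ,
\]
where sine and cosine act pointwise.

\emph{The convolution stage.} Let $\Omega_1,\dots,\Omega_B:W\to\RR^k$ be independent standard Gaussian matrices. Their $kB$ rows are the filters. The response of block $b$ to $X\in W$ at position $u$ is $\Omega_b\tau_uX$. We write $\Omega_b'$ for the first $q$ rows of $\Omega_b$.

\emph{The detection stage.} We turn each response into a sparse probability vector. For $y\in\RR^{m'}$ with $m'\le m$, put
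\[
\lambda_a(y)=\mathrm{Leb}\{t\in[0,1):\lfloor y+t(1,\dots,1)\rfloor=a\},\qquad a\in\ZZ^{m'}.
\]
Split the $k$ coordinates into $\lceil k/m\rceil$ groups of size at most $m$. For $y\in\RR^k$, the \emph{coarse quantizer} $Q_1(y)$ is the product, over the groups, of the probability vectors $(\lambda_a^2/\norm{\lambda}^2)_a$.

Let $\psi$ be the quadratic B-spline. It equals $\frac34-t^2$ for $\abs t\le\frac12$, equals $\frac12(\frac32-\abs t)^2$ for $\frac12\le\abs t\le\frac32$, and vanishes elsewhere. For $y\in\RR^q$, the \emph{fine quantizer} $Q_2(y)$ gives $a\in\ZZ^q$ the probability $\prod_i\psi(a_i-y_i)$. For $y\in\RR^k$ set $Q(y)=Q_1(y)\otimes Q_2(y_1,\dots,y_q)$.

\emph{The pooling stage.} The histogram of $X$ is the probability vector
\[
\mu_X(b,a)=\frac1{nB}\sum_{u\in G}Q(\Omega_b\tau_uX)(a).
\]
It is translation invariant and has at most $S=nB(m+1)^{\lceil k/m\rceil}3^q$ nonzero entries. Lemma \ref{lem:hash} provides a column-stochastic hashing matrix $R$ with $O(Sk^2)$ rows. The feature at scale $\sigma>0$ is the unit vector
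\[
H_\sigma(f)=\sqrt{R\,\mu_{\Lambda(f/\sigma)}}\ ,
\]
with the square root taken entrywise. Equivalently, we aggregate the square roots of the hashed detector outputs by the $2$-norm.

\emph{The choice of scales.} For $1\le\ell\le L=\lfloor\log_2n\rfloor$ define
\[
\rho_\ell(f)=\min\{\rho\ge0:N_f(\rho)\ge2^\ell\},\qquad
w_\ell(f)=\Big(\sum_{i=\ell}^L\rho_i(f)^{-2}\Big)^{-1/2},
\]
with $w_\ell=0$ if $\rho_\ell=0$. These numbers are found by sorting the autocorrelation of $f$. For $j\in\ZZ$ let $\beta_j$ be the piecewise linear hat function on $[2^{j-1},2^{j+1}]$ with peak $\beta_j(2^j)=2^j$. Thus $\sum_j\beta_j(w)=w$, with at most two nonzero terms. Put $\sigma_j=2^{j-3}\sqrt{\gamma q}$, where $\gamma$ is the constant chosen in Theorem \ref{thm:single}. With $e_0,e_1,e_2$ the standard basis of $\RR^3$, the output of the network is
\begin{align*}
F_\ell(f)&=\Big(w_\ell(f),\ \sum_{j\in\ZZ}\beta_j(w_\ell(f))\,e_{j\bmod3}\otimes H_{\sigma_j}(f)\Big),\\
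\Phi(f)&=\Big(n^{-1/2}\sum_uf(u),\ F_1(f),\dots,F_L(f)\Big).
\end{align*}
We count real arithmetic, comparisons, bit operations, and the functions floor, $\log$, $\exp$, square root, $\sin$ and $\cos$ at unit cost.

\begin{theorem}\label{thm:main}
The map $\Phi$ is translation invariant. With probability at least $2/3$ over the filters and the hashing matrix, a constant multiple of it satisfies
\begin{equation}\label{eq:main}
\dist(f,h)\le\norm{\Phi(f)-\Phi(h)}\le\kappa\,\dist(f,h)\qquad\text{for all }f,h\in\RR^G.
\end{equation}
\begin{itemize}
\item In setting (I), $\kappa\le C(\log n)^{3/2}$. There are $O(\log^9n)$ filters, and evaluating $\Phi$ takes $n(\log n)^{O(1)}$ operations.
\item In setting (II), $\kappa\le C_\varepsilon\sqrt{\log n}$, and evaluating $\Phi$ takes at most $n^{1+\varepsilon}$ operations.
\end{itemize}
The bounds on operations also bound the numbers of outputs and stored parameters.
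\end{theorem}

\begin{remark}
By (\ref{eq:main}) and Lipschitz extension, every invariant $1$-Lipschitz function $V\to\RR$ equals $g\circ\Phi$ for a $1$-Lipschitz $g$. Hence one feature extractor serves all invariant classification problems, and loses at most a factor $\kappa$ in margin. As in \cite{WB,BSZ}, the upper bound also gives deformation stability on every class of signals that deformations move only slightly.
\end{remark}

\begin{remark}
The random choice is made once, and the inputs may depend on it. We do not give an efficient test that a particular choice is good, and we have not optimized the logarithmic factors in the cost.
\end{remark}

\section{Random Filters}

\subsection{A spectral envelope}

Write $W=\bigoplus_\xi W_\xi$, where $\xi$ runs over the sets $\{\chi,\bar\chi\}$ of conjugate characters of $G$. Each frequency space $W_\xi$ is translation invariant and has dimension at most $6$. Fix an orthonormal basis in each. Orthogonality of characters gives
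\begin{equation}\label{eq:orth}
\avg_u\ip{\omega}{\tau_uv}^2=\sum_\xi\avg_u\ip{\omega_\xi}{\tau_uv_\xi}^2\le\sum_\xi\norm{\omega_\xi}^2\norm{v_\xi}^2 .
\end{equation}
A \emph{matching} is a set of pairs $(u,u')\in G^2$ with distinct first coordinates and distinct second coordinates. The next bound depends on the distances between matched translates, and not on the sizes of the signals.

\begin{lemma}\label{lem:env}
For $X,Y\in W$ and $\rho>0$ there are $\alpha_\xi\ge0$ with $\sum_\xi\alpha_\xi\le Ck^2\rho^2$ and the following property. If all pairs of a matching $\mathcal M$ satisfy $\norm{\tau_uX-\tau_{u'}Y}<3\rho$, then for every $\omega\in W$,
\[
\frac1n\sum_{(u,u')\in\mathcal M}\ip{\omega}{\tau_uX-\tau_{u'}Y}^2\le\sum_\xi\alpha_\xi\norm{\omega_\xi}^2 .
\]
\end{lemma}

\begin{proof}
If $\dist(X,Y)\ge3\rho$, take $\alpha_\xi=0$. Otherwise fix $s_0$ such that $v=\tau_{s_0}X-Y$ has norm less than $3\rho$. Put $A_i=A_X(6\rho i)$. There is an integer $0\le i\le\log_2n$ with $\abs{A_{i+1}}\le2\abs{A_i}$. Let
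\[
g(u)=\ip{\omega}{\tau_uX},\qquad J(u)=\avg_{s\in A_{i+1}}\abs{g(u+s)-g(u)}^2 .
\]
For $(u,u')\in\mathcal M$ put $u''=u'+s_0$. Then $u-u''\in A_1$, and
\[
\ip{\omega}{\tau_uX-\tau_{u'}Y}=g(u)-g(u'')+\ip{\omega}{\tau_{u'}v}.
\]
For $s\in A_i$, the point $u+s$ lies in both $u+A_{i+1}$ and $u''+A_{i+1}$. Comparing $g(u)$ and $g(u'')$ with $g(u+s)$ and averaging over $s\in A_i$ gives
\[
\abs{g(u)-g(u'')}^2\le4J(u)+4J(u'').
\]
Since $\mathcal M$ is a matching, the left side in the lemma is at most $16\avg_uJ(u)+2\avg_u\ip{\omega}{\tau_uv}^2$. By (\ref{eq:orth}) we may take
\[
\alpha_\xi=16\avg_{s\in A_{i+1}}\norm{(\tau_sX-X)_\xi}^2+2\norm{v_\xi}^2 .
\]
These numbers sum to at most $16(6\rho(i+1))^2+18\rho^2$.
\end{proof}

\subsection{Uniform separation of translates}

Let $\KL(\nu)$ denote relative entropy with respect to the standard Gaussian measure. We use Talagrand's inequality \cite{Tal} in the following form. If $\nu$ is absolutely continuous on $\RR$, the increasing map that sends $\nu$ to the standard Gaussian has mean square displacement at most $2\KL(\nu)$. Applying this to successive conditional distributions, and using the chain rule, gives a map with the same property in any dimension. It is built from conditional distribution functions, so it depends measurably on any parameters of $\nu$.

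Fix $\theta=e^{-3}/6$.

\begin{theorem}\label{thm:match}
Let $4\le p\le k$ and $\rho\ge1$, and let $\Omega_1,\dots,\Omega_B:W\to\RR^p$ be independent standard Gaussian matrices. Given $X,Y$, call $(u,u')$ bad for block $b$ if $z=\tau_uX-\tau_{u'}Y$ satisfies
\[
\rho<\norm z<3\rho,\qquad\norm{\Omega_bz}<\theta\rho\sqrt p .
\]
Let $M_b(X,Y)$ be the largest size of a matching of such pairs. Then
\[
\EE\max_{X,Y\in\BB}\frac1{nB}\sum_bM_b(X,Y)\le ne^{-p}+C\Big(\frac{k^4}B+e^{-k}\Big).
\]
If the maximum is restricted to $Y=0$, the term $ne^{-p}$ may be replaced by $e^{-p}$.
\end{theorem}

\begin{proof}
Badness is an open condition in $(X,Y)$, so the maximum is attained in a fixed countable dense set. We can therefore choose a maximizer $(X,Y)$ as a measurable function of the matrices. We will reveal it gradually, starting with the frequencies at which the envelope is largest.

\emph{Step 1: levels.} Order the frequencies by decreasing $\alpha_\xi$, with $\alpha_\xi$ from Lemma \ref{lem:env}. For $\ell\ge0$, let $E_\ell$ be the sum of the spaces $W_\xi$ whose ranks lie in $[2^\ell,2^{\ell+1})$. There are at most $k$ levels, and
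\begin{equation}\label{eq:level}
\alpha_\xi\le C2^{-\ell}k^2\rho^2\qquad\text{if }W_\xi\subset E_\ell .
\end{equation}
Put $\varepsilon_0=e^{-k}/n$. Round the coordinates of $X,Y$ in the fixed bases to the nearest multiples of $\varepsilon_0/\sqrt{3n}$. The results $\tilde X,\tilde Y$ are within $\varepsilon_0/2$ of $X,Y$. Let $Z_\ell$ record the frequencies of rank less than $2^{\ell+1}$, in order, together with their rounded coordinates. It takes at most $\exp(C2^\ell k)$ values. The blocks are independent, so their mutual informations with $Z_\ell$ satisfy
\begin{equation}\label{eq:info}
\sum_bI(\Omega_b;Z_\ell)\le I(\Omega_1,\dots,\Omega_B;Z_\ell)\le C2^\ell k .
\end{equation}

\emph{Step 2: replacing the filters.} Fix $b$. Let $\mathcal F_\ell$ be generated by $Z_\ell$ and the restrictions of $\Omega_b$ to $E_0,\dots,E_{\ell-1}$. Let $\nu_\ell$ be the conditional law of $\Omega_b|_{E_\ell}$ given $\mathcal F_\ell$. Once $Z_\ell$ is given, the spaces $E_0,\dots,E_\ell$ are fixed, and the Gaussian measure is a product over them and their orthogonal complement. The chain rule gives
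\[
\EE\KL(\nu_\ell)\le\EE\KL\big(\mathrm{Law}(\Omega_b\mid Z_\ell)\big)=I(\Omega_b;Z_\ell).
\]
Apply the transport map of $\nu_\ell$ to $\Omega_b|_{E_\ell}$, for each $\ell$. This defines a linear map $\Gamma_b:W\to\RR^p$. Its restriction to $E_\ell$ is standard Gaussian given $\mathcal F_\ell$, is $\mathcal F_{\ell+1}$-measurable, and satisfies
\[
\EE\norm{(\Omega_b-\Gamma_b)|_{E_\ell}}_{\mathrm{HS}}^2\le2I(\Omega_b;Z_\ell).
\]
Let $\mathcal M_b$ be a largest bad matching for block $b$. Apply Lemma \ref{lem:env} to each row of $\Omega_b-\Gamma_b$. By (\ref{eq:level}) and (\ref{eq:info}),
\begin{equation}\label{eq:replace}
\begin{aligned}
\EE\,\frac1{nB}\sum_b\sum_{(u,u')\in\mathcal M_b}&\norm{(\Omega_b-\Gamma_b)(\tau_uX-\tau_{u'}Y)}^2\\
&\le C\sum_\ell2^{-\ell}k^2\rho^2\,\frac{2^\ell k}B\le\frac{Ck^4\rho^2}B .
\end{aligned}
\end{equation}

\emph{Step 3: a small ball estimate.} Fix $b,u,u'$, and put $\tilde z=\tau_u\tilde X-\tau_{u'}\tilde Y$. The matrix $\Gamma_b$ need not be independent of $\tilde z$. However, the component $\tilde z_\ell\in E_\ell$ is $\mathcal F_\ell$-measurable, so $\Gamma_b\tilde z_\ell$ has conditional law $N(0,\norm{\tilde z_\ell}^2I_p)$.

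Let $\zeta$ be standard Gaussian in $\RR^p$, and put $U(y,t)=\EE\norm{y+\sqrt t\,\zeta}^{2-p}$. Since $\norm y^{2-p}$ is superharmonic, $U$ is nonincreasing in $t$. Also $s+(t-s)_+\ge t_+$ for $s\ge0$. Hence
\[
U\Big(\sum_{i<\ell}\Gamma_b\tilde z_i,\ \Big(\frac{\rho^2}4-\sum_{i<\ell}\norm{\tilde z_i}^2\Big)_+\Big)
\]
is a nonnegative supermartingale for $(\mathcal F_\ell)$. Comparing its last and first values gives
\[
\EE\big[\norm{\Gamma_b\tilde z}^{2-p};\ \norm{\tilde z}\ge\rho/2\big]\le(\rho/2)^{2-p}\,\EE\norm\zeta^{2-p}.
\]
In terms of Euler's gamma function, $\EE\norm\zeta^{2-p}=2^{1-p/2}/\Gamma(p/2)\le p^{1-p/2}e^{p/2}$. By Markov's inequality and $p\ge4$,
\begin{equation}\label{eq:small}
\Pr\big(\norm{\tilde z}\ge\rho/2,\ \norm{\Gamma_b\tilde z}<3\theta\rho\sqrt p\big)\le(6\theta)^{p-2}e^{p/2}\le e^{-p}.
\end{equation}

\emph{Step 4: counting.} Every pair in $\mathcal M_b$ has $\norm{z-\tilde z}\le\varepsilon_0$ and $\norm{\tilde z}\ge\rho/2$. It therefore satisfies
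\[
\norm{(\Omega_b-\Gamma_b)z}\ge\theta\rho\sqrt p,\qquad\text{or}\qquad
\varepsilon_0\norm{\Gamma_b}_{\mathrm{HS}}\ge\theta\rho\sqrt p,
\]
or the event in (\ref{eq:small}). The first case contributes at most $Ck^4/B$ to the expectation in the theorem, by (\ref{eq:replace}). The second contributes at most $Ce^{-k}$, since $\EE\norm{\Gamma_b}_{\mathrm{HS}}^2=3np$. The third contributes at most $n^2e^{-p}/n$. If $Y=0$, the third event depends only on $u$, and a matching uses each $u$ at most once. Its contribution is then at most $e^{-p}$.
\end{proof}

We return to the filters of the network, and put $D=2/\theta$.

\begin{lemma}\label{lem:filters}
With probability at least $3/4$, the following hold.
\begin{enumerate}
\item[(a)] For each $j\le k$ and $v\in W$, $\avg_{u,b}(\Omega_b\tau_uv)_j^2\le2\norm v^2$.
\item[(b)] For each $v\in W$, we have $\norm{\Omega_b'\tau_uv}\ge\frac\theta2\sqrt q\norm v$ for all but a fraction $Ce^{-q}$ of the pairs $(u,b)$.
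\item[(c)] For all $X,Y\in\BB$, one can declare at most a fraction $Ck^{-3}$ of the pairs $(u,b)$ exceptional so that, when neither $(u,b)$ nor $(u',b)$ is exceptional,
\[
\norm{\tau_uX-\tau_{u'}Y}>D\quad\Longrightarrow\quad\norm{\Omega_b(\tau_uX-\tau_{u'}Y)}_\infty\ge2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For each $j$ and $\xi$, consider the empirical second moment matrix, over $b$, of the $W_\xi$-components of the $j$-th rows. Its norm exceeds $2$ with probability at most $Ce^{-cB}$. A union bound and the equality in (\ref{eq:orth}) give (a) with probability $1-o(1)$.

For (b), use Theorem \ref{thm:match} with $p=q$, $\rho=1$, $Y=0$ and $X=2v/\norm v$. Markov's inequality gives (b) with probability $9/10$.

For (c), use it with $p=k$ and the $O(k)$ values $\rho=2^iD\le2n^4$, $i\ge0$. The sum of the resulting bounds is at most $Ck(n^{-1}+k^4/B)\le Ck^{-3}$, and Markov's inequality again applies with probability $9/10$. Declare exceptional the endpoints of a largest bad matching, for each $b$ and $\rho$. Every bad pair then has an exceptional endpoint. For any remaining pair with $\norm z>D$, some $\rho$ satisfies $\rho<\norm z<3\rho$, and so $\norm{\Omega_bz}_\infty\ge\theta\rho\ge2$.
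\end{proof}

From now on we fix filters with these three properties.

\section{Filter Aggregation}

\subsection{Quantization and hashing}

For probability vectors $P,P'$ and a function $g$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum\abs g\,\abs{P-P'}\le\norm{\sqrt P-\sqrt{P'}}\,\big(2\EE_Pg^2+2\EE_{P'}g^2\big)^{1/2}.
\end{equation}
In particular $\norm{P-P'}_1\le2\norm{\sqrt P-\sqrt{P'}}$. Recall also that $\norm{\sqrt P-\sqrt{P'}}^2$ is subadditive over product measures, and does not increase under a stochastic matrix.

\begin{lemma}\label{lem:quant}
\begin{enumerate}
\item[(a)] $Q_1(y)$ is supported in $\{a:\norm{a-y}_\infty<1\}$. The map $\sqrt Q$ is $C\sqrt m$-Lipschitz.
\item[(b)] If $a$ has law $Q_2(y)$, then $\EE a=y$, and $\Pr(\ip{a-y}e\ge t)\le e^{-t^2/2}$ for unit vectors $e$ and $t\ge0$.
\item[(c)] $c\min\{1,\norm{y-y'}\}\le\norm{Q_2(y)-Q_2(y')}_1\le C\norm{y-y'}$.
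\end{enumerate}
\end{lemma}

\begin{proof}
The support statement follows from the definition. The map $\lambda$ is continuous and piecewise affine. Its nonzero entries are among the at most $m+1$ gaps between $0$, the sorted fractional parts of $y$, and $1$. Thus it is $2$-Lipschitz and $\norm\lambda\ge(m+1)^{-1/2}$, so $\lambda/\norm\lambda$ is $C\sqrt m$-Lipschitz. The function $\sqrt\psi$ is Lipschitz, and at most three of its integer translates are nonzero at a point. Subadditivity shows that $\sqrt{Q_2}$ is $C$-Lipschitz and proves (a).

The identities $\sum_a\psi(a-t)=1$ and $\sum_aa\psi(a-t)=t$ give the mean in (b). The coordinates are independent and lie in intervals of length $2$, so the tail bound is Hoeffding's inequality.

The upper bound in (c) follows from (\ref{eq:cs}). For the lower bound, let $t=\norm{y-y'}>0$, $P=Q_2(y)$, $P'=Q_2(y')$ and $g(a)=\ip{a-y}{y'-y}/t$. The means of $g$ differ by $t$, and its fourth moments are at most $C(1+t)^4$. By Cauchy--Schwarz and (\ref{eq:cs}),
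\[
t^2\le\norm{P-P'}_1\sum g^2\abs{P-P'}\le C\norm{P-P'}_1\min\{1,t\}(1+t)^2 .\qedhere
\]
\end{proof}

Let $P_X$ be the law of $(u,b,a)$, where $(u,b)$ is uniform and $a$ has conditional law $Q(\Omega_b\tau_uX)$. We write $a=(a^{(1)},a^{(2)})$ for its coarse and fine parts. The law of $(b,a)$ is $\mu_X$. Lemmas \ref{lem:filters}(a) and \ref{lem:quant}(a) give
\begin{equation}\label{eq:upper}
\norm{\sqrt{\mu_X}-\sqrt{\mu_Y}}\le\norm{\sqrt{P_X}-\sqrt{P_Y}}\le C\sqrt{mk}\,\norm{X-Y}.
\end{equation}
Lemma \ref{lem:filters}(a) also bounds each filter response to $X\in\BB$ by $n^4\sqrt{2nB}$. Hence all these histograms are supported in $\mathcal U=\{1,\dots,B\}\times\{-n^6,\dots,n^6\}^{k+q}$, and $\log\abs{\mathcal U}\le Ck^2$.

\begin{lemma}[See also \cite{BGIKS}]\label{lem:hash}
There is a random column-stochastic matrix $R$ with $O(Sk^2)$ rows such that, with probability at least $14/15$, $\norm{Rz}_1\ge\norm z_1/2$ for all $2S$-sparse $z\in\RR^{\mathcal U}$. It can be stored, and applied to a list of $S$ weighted elements of $\mathcal U$, at cost $S(\log n)^{O(1)}$.
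\end{lemma}

\begin{proof}
Let $M\in[512S,1024S]$ be a power of two, and let $\Delta=\lceil\log_2\abs{\mathcal U}\rceil+4$. Identify $\mathcal U$ with a subset of a binary field whose elements have $O(k^2)$ bits. Choose $\Delta$ independent uniform polynomials of degree less than $2S$ over this field. Let $\phi_i(x)$ consist of the first $\log_2M$ bits of the $i$-th polynomial at $x$. Column $x$ of $R$ has the entry $1/\Delta$ in each row $(i,\phi_i(x))$. The cost bound follows from fast multipoint evaluation \cite[Chapter 10]{GG}.

List the elements of a set of size $t\le2S$. Call $(x,i)$ a collision if an earlier element has the same value of $\phi_i$. The number of collisions does not depend on the order. The $t\Delta$ values are independent, and each is a collision with conditional probability at most $2^{-8}$. Thus there are at least $t\Delta/4$ collisions with probability at most $2^{t\Delta}2^{-2t\Delta}$. Summing over all sets gives at most $\sum_{t\ge1}16^{-t}=1/15$.

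Outside this event, list the support of $z$ by decreasing $\abs{z_x}$. Each initial segment of length $t$ has at most $t\Delta/4$ collisions. Summation by parts shows that the sum of $\abs{z_x}$ over collisions is at most $\Delta\norm z_1/4$. In each row, bound the absolute value from below by its first term minus the others. This gives $\Delta\norm{Rz}_1\ge\Delta\norm z_1-2\Delta\norm z_1/4$.
\end{proof}

We fix such a matrix. Lemmas \ref{lem:filters} and \ref{lem:hash} hold together with probability greater than $2/3$.

\subsection{Aggregation across positions}

Let $0<\delta\le1/8$ and $\gamma>0$. Call a pair $X,Y\in\BB$ with $r=\dist(X,Y)>0$ \emph{thin} if
\begin{equation}\label{eq:thin}
N_Z(\rho)<2^{1+\lfloor\gamma q\rho^2\rfloor}N_Z(\delta r)\qquad\text{for }Z\in\{X,Y\},\ 0<\rho\le n .
\end{equation}
For a thin pair, a single sample from either histogram nearly determines the translate that produced it.

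\begin{lemma}\label{lem:decode}
Suppose $\gamma$ is below a suitable absolute constant, and $X,Y$ is thin. Let $\Theta$ be the set of all translates of $X$ and $Y$. There is a randomized rule that assigns a point $\hat z\in\Theta$ to $(b,a)$ and has the following property. For $\rho\ge r$ and $Z\in\{X,Y\}$, under $P_Z$,
\[
\Pr(\norm{\hat z-\tau_uZ}\ge\rho)\le C\big(k^{-3}+e^{-q/2}+(\delta r/\rho)^2+e^{-cq\rho^2}\big).
\]
If $\rho>2D$, this probability is at most $Ck^{-3}$.
\end{lemma}

\begin{proof}
Put $\eta=\delta r$. Choose a maximal subset $\mathcal N\subset\Theta$ with pairwise distances greater than $2\eta$, and a map $\pi:\Theta\to\mathcal N$ that moves points by at most $2\eta$. For distinct net points $\tau_sZ$, the sets $s+A_Z(\eta)$ are disjoint. If the points lie in a ball of radius $\rho'\ge\eta$, these sets lie in one translate of $A_Z(3\rho')$. By (\ref{eq:thin}), a ball of radius $\rho'\in[\eta,n/3]$ therefore contains at most
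\begin{equation}\label{eq:net}
4\cdot2^{9\gamma q\rho'^2}
\end{equation}
net points. The rule draws an independent uniform $t\in G$, and uses $\mathcal N_t=\tau_t\mathcal N$ and $\pi_t=\tau_t\pi\tau_{-t}$.

Take the union of the exceptional sets of Lemma \ref{lem:filters}(c) for $(X,X)$, $(X,Y)$ and $(Y,Y)$. The \emph{candidates} are the points $\pi_t(\tau_{u'}Z')$ for which $Z'\in\{X,Y\}$, the pair $(u',b)$ is not exceptional, and $a^{(1)}$ lies in the support of $Q_1(\Omega_b\tau_{u'}Z')$. Let $\hat z$ be a candidate minimizing $\norm{a^{(2)}-\Omega_b'\hat z}$, or any point of $\Theta$ if there is none.

Write $z=\tau_uZ$. Outside an event of probability $Ck^{-3}$, the pair $(u,b)$ is not exceptional. Then $z_0=\pi_tz$ is a candidate. By Lemmas \ref{lem:filters}(c) and \ref{lem:quant}(a), every candidate is within $D+2\eta$ of $z$. Since $\eta\le\rho/8$, this settles the case $\rho>2D$. We may now assume $\rho\le2D$, so that all candidates are within $2D$ of $z$.

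Condition on $t-u$. The pair $(u,b)$ is still uniform, while the vector $\tau_{-u}(z_0-z)$ and the set $\{\tau_{-u}(z_1-z):z_1\in\mathcal N_t\}$ are fixed. By Lemma \ref{lem:filters}(b) and (\ref{eq:net}),
\[
\norm{\Omega_b'(z_1-z)}\ge\tfrac\theta2\sqrt q\,\norm{z_1-z}\quad\text{for all }z_1\in\mathcal N_t\text{ within }2D\text{ of }z,
\]
except with probability $Ce^{-q}2^{36\gamma qD^2}\le Ce^{-q/2}$. By Lemma \ref{lem:filters}(a) and Markov's inequality, $\norm{\Omega_b'(z_0-z)}\le\frac\theta4\sqrt q\,\rho$, except with probability $C\eta^2/\rho^2$.

Fix $t,u,b$ outside these events. Let $z_1\in\mathcal N_t$ satisfy $\rho\le\norm{z_1-z}\le2D$. Put $y_i=\Omega_b'(z_i-z)$ and $\zeta=a^{(2)}-\Omega_b'z$, so that $\norm{y_0}\le\norm{y_1}/2$. If $z_1$ is selected, then $\norm{\zeta-y_1}\le\norm{\zeta-y_0}$, and hence
\[
\frac{\ip{\zeta}{y_1-y_0}}{\norm{y_1-y_0}}\ge\frac{\norm{y_1}-\norm{y_0}}2\ge\frac{\norm{y_1}}4 .
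\]
By Lemma \ref{lem:quant}(b), this has probability at most $\exp(-\theta^2q\norm{z_1-z}^2/128)$. Sum over the shells $2^i\rho\le\norm{z_1-z}<2^{i+1}\rho$ using (\ref{eq:net}). For small $\gamma$ the sum is at most $4\sum_{i\ge0}\exp(-\theta^2q4^i\rho^2/256)$. A probability bounded by this sum is at most $Ce^{-cq\rho^2}$.
\end{proof}

\begin{theorem}\label{thm:single}
The constants $q_0,\delta,\gamma$ can be chosen so that every thin pair satisfies
\[
\norm{\mu_X-\mu_Y}_1\ge c\min\{1,\sqrt q\,\dist(X,Y)\}.
\]
Here $\gamma$ depends only on $\varepsilon$ in setting (II), and is absolute in setting (I).
\end{theorem}

\begin{proof}
After a translation, $r=\norm{X-Y}$. Put $\eta=\delta r$. Choose absolute constants $q_0,C_1$ large and $\delta$ small, so that the bound in Lemma \ref{lem:decode} with $\rho=r$ is at most $1/4$ whenever $q\ge q_0$ and $\sqrt q\,r\ge C_1$. A point of $\Theta$ at distance less than $r$ from $\tau_uZ$ is a translate of $Z$. So when $\sqrt q\,r\ge C_1$, the rule identifies $Z$ with probability at least $3/4$, and $\norm{\mu_X-\mu_Y}_1\ge1$.

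Suppose now that $\sqrt q\,r<C_1$. Put $\rho=C_2/\sqrt q$, where $C_2\ge10C_1$ is chosen below, and require $9\gamma C_2^2<1$. Then $\rho\ge10r$, and (\ref{eq:thin}) gives $N_Z(3\rho)<2N_Z(\eta)$. No $s$ satisfies $2\eta<\norm{\tau_sZ-Z}\le2\rho$, since $A_Z(\eta)$ and $s+A_Z(\eta)$ would be disjoint subsets of $A_Z(3\rho)$. Thus
\[
K=A_Z(2\eta)=A_Z(2\rho)
\]
is a subgroup. It is the same for $X$ and $Y$, because $\norm{\tau_sX-X}$ and $\norm{\tau_sY-Y}$ differ by at most $2r$.

Let $X_0,Y_0$ be the averages of the $K$-translates of $X,Y$. They are within $2\eta$ of $X,Y$, so $\norm{X_0-Y_0}\ge r/2$. The function
\[
g_{u,b}=\operatorname{sign}\big(Q_2(\Omega_b'\tau_uX_0)-Q_2(\Omega_b'\tau_uY_0)\big)
\]
on $\ZZ^q$ depends on $u$ only through $u+K$. Lemmas \ref{lem:quant}(c) and \ref{lem:filters}(a),(b) give, with absolute constants,
\begin{equation}\label{eq:oracle}
\begin{aligned}
(\EE_{P_X}-\EE_{P_Y})\,g_{u,b}(a^{(2)})
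&\ge c\avg_{u,b}\min\{1,\norm{\Omega_b'\tau_u(X_0-Y_0)}\}-C\sqrt q\,\eta\\
&\ge c_0\sqrt q\,r .
\end{aligned}
\end{equation}
The last step uses $\sqrt q\,r<C_1$, and may require decreasing the absolute constant $\delta$.

The test in (\ref{eq:oracle}) uses the position $u$, which the histogram does not record. We replace it by an estimate. Write the output of Lemma \ref{lem:decode} as $\hat z=\tau_{\hat u}Z'$ with $Z'\in\{X,Y\}$. If $\norm{\hat z-\tau_uZ}<\rho$, then $\hat u-u\in A_Z(\rho+r)=K$. Let $p_*$ be the error bound of that lemma. The difference $g_{\hat u,b}(a^{(2)})-g_{u,b}(a^{(2)})$ is a function of $(t,u,b,a)$. It is bounded by $2$, and under either law it is nonzero with probability at most $p_*$. By (\ref{eq:cs}) and (\ref{eq:upper}), its two expectations differ by at most $Cr\sqrt{mkp_*}$, with $C$ absolute.

The new test $g_{\hat u,b}(a^{(2)})$ is bounded by $1$, and uses only $(b,a)$ and the independent variable $t$. Therefore
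\[
\norm{\mu_X-\mu_Y}_1\ge\sqrt q\,r\Big(c_0-C\sqrt{mkp_*/q}\Big).
\]
In setting (I), take $C_2>2D\sqrt{q_0}$. Then $p_*\le Ck^{-3}$, while $mk=k^2$. In setting (II), $mk/q$ is bounded in terms of $\varepsilon$, and
\[
p_*\le C\big(k^{-3}+e^{-q/2}+C_1^2/C_2^2+e^{-cC_2^2}\big)
\]
is as small as we wish when $C_2$ and $n$ are large. In both settings the bracket is at least $c_0/2$. Finally we choose $\gamma$ to meet the two requirements placed on it.
\end{proof}

\subsection{Aggregation across scales}

The input stage lets us apply Theorem \ref{thm:single} to signals of any size.

\begin{lemma}\label{lem:input}
The map $\Lambda$ commutes with translations and is $2$-Lipschitz. If $\dist(f,h)\le n$, then for every $s$,
\[
\norm{\tau_s\Lambda f-\Lambda h}\ge\min\{\tfrac12\norm{\tau_sf-h},\,n^2\}.
\]
\end{lemma}

\begin{proof}
The trigonometric pair and $\Pi$ are both nonexpansive and commute with translations. For the lower bound we may assume $\norm{f-h}\le n$. If $\norm{\tau_sf-h}\le n^3$, the trigonometric pair gives the estimate.

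Otherwise $\norm{\tau_sf-f}\ge n^3-n$. If every clipped frequency of $f$ is fixed by $\tau_s$, then $\tau_s\Pi f-\Pi f=\tau_sf-f$. If not, $\tau_s$ multiplies a coefficient of $\Pi f$ of modulus $n^3$ by a nontrivial $n$-th root of unity, which is at distance at least $4/n$ from $1$. In both cases $\norm{\tau_s\Pi f-\Pi f}\ge4n^2$. Hence $\norm{\tau_s\Pi f-\Pi h}\ge4n^2-n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each component of $\Phi$ is translation invariant.

\emph{The upper bound.} Each $\rho_\ell$ is an order statistic of the $2$-Lipschitz functions $\norm{\tau_sf-f}$, so it is $2$-Lipschitz. The same holds for $w_\ell$, which is continuous and satisfies $\sum_{i\ge\ell}\partial w_\ell/\partial\rho_i=\sum_{i\ge\ell}(w_\ell/\rho_i)^3\le1$.

Put $w=w_\ell(f)$ and $w'=w_\ell(h)$. If one of them exceeds twice the other, then
\[
\norm{F_\ell(f)-F_\ell(h)}\le2(w+w')\le6\abs{w-w'}.
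\]
Otherwise, the indices $j$ that occur for $f$ or $h$ lie among three consecutive integers, so different indices occupy orthogonal subspaces. By (\ref{eq:upper}), $H_\sigma$ is $C\sqrt{mk}/\sigma$-Lipschitz. Also $\beta_j$ is $2$-Lipschitz and bounded by $2^j$. In both cases we obtain $\norm{F_\ell(f)-F_\ell(h)}\le C\sqrt{mk/q}\,\norm{f-h}$. Summing squares and using invariance gives
\begin{equation}\label{eq:final}
\norm{\Phi(f)-\Phi(h)}\le C\sqrt{Lmk/q}\ \dist(f,h).
\end{equation}
The factor is $O(\log^{3/2}n)$ in setting (I), and $O_\varepsilon(\sqrt{\log n})$ in setting (II).

\emph{The lower bound.} Let $r=\dist(f,h)>0$ and $\eta=\delta r/4$. Define
\[
T_f=\sum_{\ell:\,\rho_\ell(f)>\eta}\rho_\ell(f)^{-2}\le L/\eta^2,
\]
and likewise $T_h$. By symmetry we may assume $T:=T_f\ge T_h$.

If $T=0$, then $N_f(\eta)>n/2$, so $A_f(2\eta)=G$. Thus $f$ is within $2\eta$ of its mean, and the same is true of $h$. The first coordinates of $\Phi(f)$ and $\Phi(h)$ differ by at least $r-4\eta$.

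Let $T>0$. At most $\lfloor T\rho^2\rfloor$ of the radii $\rho_\ell(f)$ lie in $(\eta,\rho]$. Since exactly $\lfloor\log_2N_f(\rho)\rfloor$ of them are at most $\rho$, we get
\begin{equation}\label{eq:growth}
N_f(\rho)<2^{1+\lfloor T\rho^2\rfloor}N_f(\eta)\qquad(\rho>0),
\end{equation}
and the same for $h$. Call $\ell$ \emph{useful} if $\rho_\ell(f)>\eta$ and $w_\ell(f)^{-2}\ge T/2$. The useful indices contribute more than $T/2$ to the sum defining $T$, and each term is less than $\eta^{-2}$. Hence there are at least $\max\{1,T\eta^2/2\}$ of them.

Fix a useful $\ell$, so that $w=w_\ell(f)$ satisfies $1/T\le w^2\le2/T$. We claim that
\begin{equation}\label{eq:branch}
\norm{F_\ell(f)-F_\ell(h)}\ge c\min\{w,r\}.
\end{equation}
If $w$ and $w'=w_\ell(h)$ differ by more than a factor of two, the first coordinate of $F_\ell$ proves this. Otherwise choose $j$ with $\beta_j(w)\ge w/2$, and write $\sigma=\sigma_j$. Since $w/2<2^j<2w$, we have $4T\sigma^2\le\gamma q$ and $r/\sigma\le C\sqrt L\le n$.

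Put $X=\Lambda(f/\sigma)$, $Y=\Lambda(h/\sigma)$ and $r'=\dist(X,Y)$. Lemma \ref{lem:input} gives
\[
r'\ge\frac r{2\sigma},\qquad N_X(\delta r')\ge N_f(\eta),\qquad N_X(\rho)\le N_f(2\sigma\rho)\quad(\rho\le n),
\]
and the same for $Y$ and $h$. By (\ref{eq:growth}), the pair $X,Y$ is thin. Lemma \ref{lem:hash} and Theorem \ref{thm:single} now give
\[
\norm{H_\sigma(f)-H_\sigma(h)}\ge\tfrac14\norm{\mu_X-\mu_Y}_1\ge c\min\{1,r/w\}.
\]
For unit vectors $x,x'$ and $\beta,\beta'\ge0$, the triangle inequality gives $\beta\norm{x-x'}\le2\norm{\beta x-\beta'x'}$. Applying this in the subspace occupied by $j$ proves (\ref{eq:branch}). Summing over the useful indices,
\[
\norm{\Phi(f)-\Phi(h)}^2\ge c\max\{1,T\eta^2/2\}\min\{1/T,r^2\}\ge cr^2 .
\]
Together with (\ref{eq:final}), this proves (\ref{eq:main}) after rescaling.

\emph{The cost.} A Fourier transform on $G$ takes $O(n\log n)$ operations, and so does the computation of all the $w_\ell$. We evaluate at most $2L$ features $H_\sigma$. Each requires $O(kB)$ Fourier transforms, a list of at most $S$ weighted labels, and one application of $R$. The total is $S(\log n)^{O(1)}$, which also bounds the storage and the number of outputs. In setting (I), $kB=O(k^9)$ and $S=O(nk^9)$. In setting (II),
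\[
S\le2nk^8(3e)^q(m+1)^{\lceil k/m\rceil}\le n^{1+\varepsilon/2}.\qedhere
\]
\end{proof}

\section{An example: estimating the distortion for cyclic shifts}

We compare three estimates for $G=\ZZ_n$.

\emph{The first approach.} A max filter bank returns one number for each convolution. By invariance of domain it needs at least $n$ filters to be injective modulo shifts. Evaluating these by separate fast Fourier transforms takes at least on the order of $n^2\log n$ operations. For sufficiently many Gaussian filters, \cite{MQ} bounds the distortion by $O_\varepsilon(n^{5/2+\varepsilon})$.

\emph{The second approach.} The histogram network retains the joint distribution of the responses, so it needs far fewer filters. Theorem \ref{thm:main} gives distortion $O(\log^{3/2}n)$ in $n(\log n)^{O(1)}$ operations, and $O_\varepsilon(\sqrt{\log n})$ in $n^{1+\varepsilon}$ operations.

\emph{The third approach.} A lower bound follows from the Fourier argument that Khot and Naor \cite{KN} used for flat tori. We include it to show that setting (II) is sharp.

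\begin{theorem}[After \cite{KN}]
Every translation-invariant map from $\RR^{\ZZ_n}$ to a Hilbert space has distortion at least $c\sqrt{\log n}$, with $c$ absolute.
\end{theorem}

\begin{proof}
We may assume that the map $\Psi$ is nonexpansive. Put $p=\lceil16\log n\rceil$ and $t=\lfloor c_1\log n\rfloor$. For small $c_1$, there are at most $\binom{2p+t}t<\sqrt n/2$ vectors $z\in\ZZ^p$ with $\norm z_1\le t$. A union bound over a uniformly random $a\in\{1,\dots,\lfloor\sqrt n\rfloor\}^p$ yields an $a$ with $z\cdot a\ne0$ for all such $z\ne0$. In particular the $a_j$ are distinct. Since $\abs{z\cdot a}<n$, these products are also nonzero modulo $n$.

For $\varphi\in(\RR/2\pi\ZZ)^p$ define the unit vector
\[
f_\varphi(u)=\sqrt{\frac2{np}}\sum_{j=1}^p\cos(2\pi a_ju/n+\varphi_j),
\]
and put $F(\varphi)=\Psi(f_\varphi)$. By invariance, $\hat F(z)=0$ unless $z\cdot a\equiv0\pmod n$. Thus every nonconstant Fourier mode of $F$ has $\norm z^2\ge\norm z_1>t$. The map $F$ is $p^{-1/2}$-Lipschitz in each variable, so Parseval's identity gives $\sum_z\norm z^2\norm{\hat F(z)}^2\le1$. For independent uniform $\varphi,\varphi'$ it follows that
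\[
\EE\norm{F(\varphi)-F(\varphi')}^2\le2/t .
\]
For each shift $s$, the inner product $\ip{\tau_sf_\varphi}{f_{\varphi'}}$ is an average of $p$ independent cosines of uniform angles. By Hoeffding's inequality it exceeds $1/2$ with probability at most $e^{-p/8}\le n^{-2}$. Hence $\dist(f_\varphi,f_{\varphi'})\ge1$ with probability at least $1-1/n$. The lower Lipschitz bound of $\Psi$ is therefore at most $2/\sqrt t$.
\end{proof}

Restricting to signals that depend on one coordinate gives the same order for square images, and for cubic grids in any fixed dimension. We leave open whether distortion $O(\sqrt{\log n})$ can be reached with $n(\log n)^{O(1)}$ operations.

\end{document}
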